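# Learning Maximum-A-Posteriori Perturbation Models: The Exact Cost of the Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAP perturbation models can be learned by minimizing the zero-one loss averaged over Gumbel noise, known as the CRF loss. With $m$ samples, $s$-sparse weights in dimension $d$, and $r$ feasible outputs, the known generalization bound has order $\sqrt{s\ln(dmr)/m}$. We determine how far it can be improved. Minimizing the CRF loss has worst-case excess loss of order $\sqrt{s\ln(ed/s)/m}+s\ln r/m$, so the number of outputs enters only the second-order term. That term is necessary even for exact minimizers. More generally, we give a generalization bound that is tight for every optimization error and every range of count features. When predictions are made by randomized local search, $\ln r$ returns to the leading term for every learning algorithm, even with binary features.

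## 1 Introduction

A structured predictor maps an input, such as a sentence or an image, to one of very many outputs, such as parse trees or segmentations. If there are $r$ feasible outputs, then $\ln r$ typically grows at least linearly with the size of the input. A factor $\ln r$ in a sample complexity bound is therefore a polynomial cost.

MAP perturbation models (Papandreou and Yuille, 2011) add noise to a linear score and return the best output. Ghoshal and Honorio (2018) studied them under Gumbel noise. They proved that, uniformly over $s$-sparse weights in $\mathbb R^d$, the expected loss exceeds the training loss on $m$ samples by
$$O\Big(\sqrt{s\ln(dmr)/m}\Big).\tag{1}$$
To make training efficient, they restricted the decoder to a few outputs proposed by local search. They left open the analysis of approximate inference at test time.

It is not clear whether a learner must pay the $\ln r$ in (1). Without noise, some minimizers of the training loss need order $d\ln r$ samples and others do not (Daniely and Shalev-Shwartz, 2014). The bad ones are chosen adversarially among weights with equal loss. Gumbel noise makes the loss smooth and removes such ties, so one might hope that it selects a good minimizer.

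**Our contributions.** Let the features take values in $\{0,\dots,B\}$, where $B=\infty$ stands for arbitrary real features, and put
$$V_0=s\ln(ed/s),\qquad V_1=s\ln\big(2\min\{r,sB\}\big).$$
Consider the weights whose training loss is within $\eta$ of the minimum. We show that their worst-case generalization error has order
$$\min\Big\{1,\ \sqrt{\frac{V_0}{m}}+\sqrt{\frac{\eta V_1}{m}}+\frac{V_1}{m}\Big\}\tag{2}$$
for all $d,r,B,m,\eta>0$ and $s\ge24$ (Theorems 1 and 2). Thus, at order $m^{-1/2}$, the number of outputs is charged only on the optimization error.

We then show that smoothing does not remove the last term. There are problems on which *every exact minimizer* of the CRF loss has excess loss of order $s\ln r/m$ (Theorem 3). With unrestricted features, the sample complexity of CRF loss minimization at accuracy $\varepsilon$ is therefore
$$\Theta\Big(\frac{s\ln(ed/s)}{\varepsilon^2}+\frac{s\ln r}{\varepsilon}\Big).$$

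Lastly, we analyze prediction with local search. Its minimax excess loss has order $\sqrt{s\ln(edr/s)/m}$, even with $r^{1/4}$ random restarts (Theorem 4). For example, take binary features, $s=d$ and $r=2^d$. With exact inference, $O(d/\varepsilon^2+d\ln d/\varepsilon)$ samples suffice for every minimizer. To compete with the best local search decoder, every algorithm needs $\Omega(d^2/\varepsilon^2)$. Section 6 compares these results with earlier work.

## 2 Preliminaries

A *problem* consists of a set of inputs, a set $\mathfrak Y(x)$ of at most $r$ feasible outputs for each input $x$, and a feature map $\phi(x,y)\in\{0,\dots,B\}^d$. We assume $r\ge2$ and $1\le s\le d$. Let $\mathbb R^{d,s}$ denote the $s$-sparse vectors and $\mathbb R^J$ the vectors supported on $J\subseteq[d]$. The perturbed decoder is
$$f_{w,\gamma}(x)=\operatorname*{argmax}_{y\in\mathfrak Y(x)}\ \langle\phi(x,y),w\rangle+\gamma_y,$$
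with ties broken by a fixed order. The $\gamma_y$ are independent standard Gumbel variables, since any other fixed scale can be absorbed into $w$. The decoder returns $y$ with probability proportional to $e^{\langle\phi(x,y),w\rangle}$.

For a distribution $\mathcal D$ and a sample $\mathsf S\sim\mathcal D^m$, the expected loss and the *CRF loss* are
$$L(w,\mathcal D)=\Pr_{(x,y),\gamma}\{f_{w,\gamma}(x)\ne y\},\qquad L(w,\mathsf S)=\frac1m\sum_{i=1}^m\Pr_\gamma\{f_{w,\gamma}(x_i)\ne y_i\}.$$
All infima and suprema over $w$ range over $\mathbb R^{d,s}$. We write $L^*=\inf_wL(w,\mathcal D)$. We call $w$ an *$\eta$-minimizer* if $L(w,\mathsf S)\le\inf_{w'}L(w',\mathsf S)+\eta$.

It is convenient to treat the noise as part of the example. For $z=(x,y,\gamma)$, define the *success set*
$$A_w=\{z: f_{w,\gamma}(x)=y\}.$$
For fixed $z$, the set $\{w\in\mathbb R^d:z\in A_w\}$ is an intersection of open and closed halfspaces, and hence convex.

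The letters $c,C$ denote positive absolute constants, and we leave measurability questions aside as usual. Besides the inequalities of Hoeffding and Pinsker, we use three standard facts (Edelsbrunner, 1987; Boucheron et al., 2013).

- **(F1)** Any $h\ge s$ affine functions on $\mathbb R^s$ realize at most $\sum_{j\le s}2^j\binom hj\le(2eh/s)^s$ sign vectors in $\{-,0,+\}^h$.
- **(F2)** Let $(X_w)$ be a finite centered process with sub-Gaussian increments in some pseudometric, and let $M(u)$ be the packing number at distance $u$. Then $\mathbb E\max_wX_w\le C\int_0^\infty\sqrt{\ln M(u)}\,du$.
- **(F3)** Suppose a function of $m$ independent variables changes by at most $t$ when one variable changes. Then its variance is at most $mt^2/4$. With probability $1-\delta$, it exceeds its mean by at most $t\sqrt{m\ln(1/\delta)/2}$.

## 3 Generalization Bound

The family of all success sets has complexity $V_0+V_1$. We will show that the nearly optimal ones have complexity only $V_0$, at every scale coarser than their suboptimality. We begin with the whole family.

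**Lemma 1 (Number of traces).** *On any $N\ge s$ points $z_1,\dots,z_N$, the sets $A_w$ have at most $e^{V_0+V_1}(eN/s)^s$ distinct traces.*

*Proof.* There are at most $e^{V_0}$ supports $J$ of size $s$. Fix one. The trace is determined by the signs of at most $Nr$ affine functions on $\mathbb R^J$. By (F1), there are at most $(2r)^s(eN/s)^s$ traces.

Now let $B<\infty$. Let $\hat y_i$ and $\hat y_i'$ be the predictions of $w,w'\in\mathbb R^J$ on $(x_i,\gamma_i)$. Suppose that $\sum_i\phi(x_i,\hat y_i)$ and $\sum_i\phi(x_i,\hat y'_i)$ agree on $J$. Then
$$\sum_i\Big[\langle\phi(x_i,\hat y_i)-\phi(x_i,\hat y_i'),u\rangle+\gamma_{i,\hat y_i}-\gamma_{i,\hat y'_i}\Big]$$
does not depend on $u\in\mathbb R^J$. Each summand is nonnegative at $u=w$ and nonpositive at $u=w'$, so all summands vanish at both points. Thus $\hat y_i$ and $\hat y'_i$ are both maximizers under both weight vectors. The tie-breaking rule forces $\hat y_i=\hat y'_i$.

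The feature sum on $J$ therefore determines the trace. It takes at most $(NB+1)^s\le(2sB)^s(N/s)^s$ values. ∎

For a finitely supported distribution $Q$ on triples $z$, write $Q^*=\sup_wQ(A_w)$ and $\rho(w)=Q^*-Q(A_w)$. Call $F\subseteq\mathbb R^{d,s}$ *$\epsilon$-separated* if $Q(A_w\triangle A_{w'})>\epsilon$ for all distinct $w,w'\in F$.

**Lemma 2 (Packing numbers).** *Let $0<\epsilon\le1$.*

*(a) If $F$ is $\epsilon$-separated, then $\ln|F|\le5(V_0+V_1)+4s\ln(1/\epsilon)$.*

*(b) If $F$ is $9\epsilon$-separated and $\rho(w)\le\epsilon$ on $F$, then $\ln|F|\le5V_0+4s\ln(1/\epsilon)$.*

*Proof.* Let $V=V_0+V_1$ in case (a) and $V=V_0$ in case (b). Put
$$N=\lceil16V\epsilon^{-4}\rceil,\qquad M=\lfloor e^V(eN/s)^s\rfloor.$$
Since $V\ge s$ and $1+\ln(V/s)\le V/s$, we have
$$\ln M\le5V+4s\ln(1/\epsilon),\qquad 4M^2e^{-2N\epsilon^2}<1.\tag{3}$$
Suppose for contradiction that $|F|=M+1$. Draw $z_1,\dots,z_N$ independently from $Q$, and let $\hat Q$ be their empirical distribution.

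(a) By Hoeffding's inequality, a given pair in $F$ has equal traces with probability at most $e^{-2N\epsilon^2}$. By (3), some sample gives $M+1$ distinct traces. This contradicts Lemma 1.

(b) For each support $J$ of size $s$, define the polytope
$$K_J(z)=\operatorname{conv}\{w\in F\cap\mathbb R^J: z\in A_w\}.$$
By convexity, $z\in A_u$ for every $u\in K_J(z)$. For $I\subseteq[N]$ with $|I|\le s$, let $u_{J,I}$ be the point of least Euclidean norm in $\mathbb R^J\cap\bigcap_{i\in I}K_J(z_i)$, or $0$ if that set is empty. We call these points *candidates*. There are at most $M$ pairs $(J,I)$.

We claim that the trace of each $w\in F$ is contained in the trace of a candidate. Choose $J$ containing the support of $w$. The intersection of the $K_J(z_i)$ over all $z_i\in A_w$ contains $w$. Let $u$ be its point of least norm. By the optimality conditions, $u$ is a nonnegative combination of inward normals of active linear constraints in $\mathbb R^J$. By Carathéodory's theorem, at most $s$ of them are needed. If $I$ indexes the polytopes they come from, then $u=u_{J,I}$, which proves the claim.

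Each of the following inequalities fails with probability at most $e^{-2N\epsilon^2}$:

- $\hat Q(A_w)\ge Q^*-2\epsilon$, for a given $w\in F$;
- $\hat Q(A_w\triangle A_{w'})>8\epsilon$, for a given pair in $F$;
- $\hat Q(A_{u_{J,I}})\le Q^*+2\epsilon$, for a given $(J,I)$.

For the last one, condition on $(z_i)_{i\in I}$. This fixes the candidate, whose success probability is at most $Q^*$. Then apply Hoeffding's inequality to the other points, and use $|I|\le s\le N\epsilon$.

There are at most $4M^2$ inequalities, so by (3) some sample satisfies them all. By the pigeonhole principle, two elements $w,w'\in F$ have their traces inside that of the same candidate $u$. Then
$$\hat Q(A_w\triangle A_{w'})\le2\hat Q(A_u)-\hat Q(A_w)-\hat Q(A_{w'})\le8\epsilon,$$
a contradiction. ∎

We can now prove the upper bound in (2).

**Theorem 1 (Generalization bound for approximate minimizers).** *Let $\eta\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\eta$-minimizer $w$ satisfies*
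$$L(w,\mathcal D)\le L(w,\mathsf S)+C\Big(\sqrt{\frac{V_0+\ln(2/\delta)}m}+\sqrt{\frac{\eta V_1}m}+\frac{V_1}m\Big),$$
$$L(w,\mathcal D)\le L^*+2\eta+C\Big(\sqrt{\frac{V_0+\ln(2/\delta)}m}+\frac{V_1}m\Big).$$

*Proof.* **Step 1: chaining.** Fix points $z_1,\dots,z_m,z_1',\dots,z_m'$, and let $Q$ be their empirical distribution. With independent uniform signs $\xi_i$, define
$$X_w=\frac1m\sum_i\xi_i\big(\mathbf 1[z_i\in A_w]-\mathbf 1[z'_i\in A_w]\big),\qquad Z(\alpha)=\sup_{\rho(w)\le\alpha}X_w.$$
The increment $X_w-X_{w'}$ is sub-Gaussian with variance proxy $4Q(A_w\triangle A_{w'})/m$.

We bound the size of $u^2$-separated subsets of $\{\rho\le\alpha\}$ by Lemma 2(b) when $u^2\ge9\alpha$, and by Lemma 2(a) otherwise. Then (F2) gives
$$\mathbb EZ(\alpha)\le\frac C{\sqrt m}\int_0^1\sqrt{5V_0+4s\ln(9/u^2)+5V_1\mathbf 1[u<3\sqrt\alpha]}\;du\le a+\sqrt{\alpha b},$$
where $a=C_1\sqrt{V_0/m}$ and $b=C_1V_1/m$ for an absolute constant $C_1\ge1$. By (F3), $\operatorname{Var}Z(\alpha)\le1/m$.

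**Step 2: peeling.** Fix $\lambda\in(0,1/2]$. Put $\theta=4a+8b/\lambda$ and $\alpha_j=2^j\theta/\lambda$. Splitting the weights according to the value of $\rho$ gives
$$\sup_w\,[X_w-\lambda\rho(w)]\le\theta+\sum_{j\ge0}\big(Z(\alpha_{j+1})-\lambda\alpha_j\big)_+.$$
By Step 1,
$$\mathbb EZ(\alpha_{j+1})\le a+2b/\lambda+\lambda\alpha_j/4\le\lambda\alpha_j/2.$$
Since $(x-t)_+\le x^2/(4t)$ for $t>0$, the $j$-th summand has expectation at most $1/(2m\lambda\alpha_j)$. As $\theta\ge m^{-1/2}$, we obtain
$$\mathbb E\sup_w\,[X_w-\lambda\rho(w)]\le\theta+\frac1{m\theta}\le2\theta.\tag{4}$$

**Step 3: symmetrization.** Let $P$ be the law of $(x,y,\gamma)$, and let $P^*=\sup_wP(A_w)=1-L^*$. Let $P_m,P_m'$ be the empirical distributions of two independent samples from $P$, and let $Q=(P_m+P'_m)/2$. Define
$$\Phi=\mathbb E\sup_w\big[P_m(A_w)-(1-\lambda)P(A_w)\big]-\lambda P^*.$$
By Jensen's inequality, replacing $P(A_w)$ by $P'_m(A_w)$ can only increase this quantity. Moreover,
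$$P_m-(1-\lambda)P'_m=(1-\lambda/2)(P_m-P'_m)+\lambda Q.$$
Exchanging $z_i$ and $z'_i$ preserves both $Q$ and the law of the samples, so we may insert the signs $\xi_i$. Since $\rho\ge0$, inequality (4) gives
$$\Phi\le2\theta+\lambda(\mathbb EQ^*-P^*).$$
On the other hand, $\mathbb EQ^*\le\mathbb E\sup_wP_m(A_w)\le P^*+\Phi$. Hence $\Phi\le2\theta+\lambda\Phi$, and so $\Phi\le4\theta$.

**Step 4: averaging over the noise.** We have $L(w,\mathsf S)=1-\mathbb E[P_m(A_w)\mid\mathsf S]$. Jensen's inequality therefore gives
$$\mathbb E\sup_w\big[L(w,\mathcal D)-L(w,\mathsf S)-\lambda(L(w,\mathcal D)-L^*)\big]\le\Phi\le4\theta.$$
Let $h=\sqrt{\ln(2/\delta)/(2m)}$. By (F3), with probability at least $1-\delta$, this supremum is at most $4\theta+h$ and also $\inf_wL(w,\mathsf S)\le L^*+h$.

On this event, let $w$ be an $\eta$-minimizer and put $G=L(w,\mathcal D)-L(w,\mathsf S)$. Then $L(w,\mathcal D)-L^*\le G+\eta+h$. Hence $G\le\lambda(G+\eta+h)+4\theta+h$, which yields
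$$G\le2\lambda\eta+8\theta+3h.$$
Taking $\lambda=\min\{1/2,\sqrt{b/\eta}\}$ proves the first claim. The second follows from $C\sqrt{\eta V_1/m}\le\eta+C^2V_1/m$. ∎

**Remark 1.** The proof uses only that the law of $\gamma$ does not depend on $w$. It therefore covers low-dimensional perturbations and the unperturbed decoder. At $\eta=1$ it covers all weights and removes $\ln m$ from (1). For binary features it also removes $\ln r$, since then $V_0+V_1=O(s\ln(ed))$.

## 4 Towards matching lower bounds

We first show that all three terms in (2) are needed. We then show that the last term persists for exact minimizers.

### 4.1 Approximate minimizers

The following form of Assouad's argument applies to any randomized decoder with weights $w$.

**Lemma 3 (Testing bound).** *Let $x_1,\dots,x_N$ be inputs and $y^0,y^1$ two outputs. Suppose that for each $\sigma\in\{0,1\}^N$ there are weights under which the decoder, on each $x_i$, always returns $y^0$ or $y^1$, and returns $y^{\sigma_i}$ with probability at least $7/8$. Then every learning algorithm has, on some distribution, expected loss at least $\frac1{32}\min\{1,\sqrt{N/m}\}$ above that of the best weights.*

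*Proof.* Let $\epsilon=\frac14\min\{1,\sqrt{N/m}\}$. Under $\mathcal D_\sigma$, the input $x_i$ is uniform. Its label is $y^{\sigma_i}$ with probability $(1+\epsilon)/2$ and $y^{1-\sigma_i}$ otherwise. The best weights have loss at most $(1-\epsilon)/2+\epsilon/8$.

If $\sigma$ and $\sigma'$ differ in one bit, the two sample laws have Kullback–Leibler divergence $\frac mN\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac14$. Their total variation distance is therefore at most $1/2$. So for uniform $\sigma$, the learned predictor differs from $y^{\sigma_i}$ on $x_i$ with probability at least $1/4$. Its expected loss is at least $(1-\epsilon)/2+\epsilon/4$. ∎

The quantity $V_1$ can be as large as $s\ln s$ for binary features. To match it, we show that binary features can simulate polynomially large counts at a constant cost in dimension.

**Lemma 4 (Simulating large counts).** *Let $g,p\ge1$ be integers with $2^{11g}\le pB$. There is a linear map $\Psi:\mathbb R^p\to\mathbb R^{8p}$ with the following property. For each $v\in\mathbb Z_{\ge0}^p$ with $\|v\|_1\le2^g$, some $\psi(v)\in\{0,\dots,B\}^{8p}$ satisfies $\langle\psi(v),\Psi u\rangle=\langle v,u\rangle$ for all $u$.*

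*Proof.* If $2^g\le B$, pad with zeros. Otherwise $p\ge2^{10g}$.

Draw $3p$ independent uniform three-element subsets of $[p]$. Each contains a given pair of points with probability at most $7/p^2$. So the incidence graph of points and triples has, in expectation, at most $p^j(3p)^j(7/p^2)^j=21^j$ cycles of length $2j$. Since $\sum_{j\le2g}21^j\le2^{10g}\le p$, for some outcome we can delete $p$ triples and leave no cycle of length at most $4g$. Let $H$ be the remaining $p\times2p$ incidence matrix.

Let $w\in\ker H$. For any triple $T$ and any two of its points $k_1,k_2$,
$$w_T=-\frac12\sum_{k\in\{k_1,k_2\}}\ \sum_{T'\ni k,\ T'\ne T}w_{T'}.$$
Apply this identity $g$ times in succession. After the first time, always use the two points other than the one through which the triple was entered. The resulting terms correspond to non-backtracking walks of length $2g$. Their endpoints are distinct, because there is no cycle of length at most $4g$. Hence $w_T=\langle c_T,w\rangle$ on $\ker H$, for a vector with $\|c_T\|_\infty\le2^{-g}$.

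Since $\dim\ker H\ge p$, there are $p$ coordinates and a linear map $E:\mathbb R^p\to\ker H$ such that $Eu$ equals $u$ on those coordinates. Regard $v$ as supported on them, and put $v'=\sum_Tv_Tc_T$. Then $\|v'\|_\infty\le1$ and $v-v'\perp\ker H$, so $v-v'=H^\top t$ for some real vector $t$.

Round $t$ to a nearest integer vector $\bar t$, and set
$$a=v-H^\top\bar t=v'+H^\top(t-\bar t).$$
This vector is integral and $\|a\|_\infty\le1+3/2$, so its entries lie in $\{-2,\dots,2\}$. Also $\langle a,Eu\rangle=\langle v,u\rangle$. Write $a=a_1+a_2-a_3-a_4$ with binary vectors $a_k$. Then $\psi(v)=(a_1,a_2,a_3,a_4)$ and $\Psi u=(Eu,Eu,-Eu,-Eu)$ have the required property. ∎

We say that pairs $(x_i,y_i)$, $i\in[N]$, are *shattered* if for each $\sigma\in\{0,1\}^N$ some $w\in\mathbb R^{d,s}$ has the following property. The output $y_i$ is the unique maximizer of $\langle\phi(x_i,\cdot),w\rangle$ when $\sigma_i=0$, and is not a maximizer when $\sigma_i=1$. Scaling up $w$ then makes the loss on $(x_i,y_i)$ arbitrarily close to $\sigma_i$.

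**Lemma 5 (Shattered examples).** *(a) Some problem with binary features and output set $\{0,1\}$ shatters $N\ge V_0/2$ pairs $(x_i,0)$.*

*(b) If $s\ge24$, some problem with parameters $d,r,B$ shatters $N\ge cV_1$ pairs.*

*Proof.* (a) Let $b=1+\lfloor\log_2(d/s)\rfloor$. Use the $s2^{b-1}\le d$ coordinates $(j,\pi)$, where $j\in[s]$ and $\pi\in\{0,1\}^b$ has $\pi_1=0$. The inputs are the pairs $(j,i)\in[s]\times[b]$. On input $(j,i)$, output $y$ has feature $1$ exactly at the coordinates $(j,\pi)$ with $\pi_i=y$.

Let $\sigma_j\in\{0,1\}^b$ be the pattern required of block $j$. If its first bit is $0$, put weight $1$ on $(j,\sigma_j)$. Otherwise put weight $-1$ on the complementary pattern. This shatters $sb\ge V_0/2$ pairs.

(b) If $\min\{r,sB\}$ is below a suitable absolute constant, part (a) suffices. Otherwise let $p=\lfloor s/8\rfloor$, and let $b$ be the largest integer with $2^b\le r$ and $2^{22b}\le pB$. Then $b\ge cV_1/s$.

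Take $\lfloor p/3\rfloor$ disjoint blocks of three coordinates in $\mathbb R^p$. For each block $j$ and each $i\in[b]$, create an input with the following outputs, whose features vanish outside block $j$:

- a correct output with features $(0,1,0)$;
- an output with features $(a,0,a^2)$ for each integer $0\le a<2^b$ whose $i$-th bit is $1$.

Let $u$ be the integer with bits $\sigma_j$, and give block $j$ the weights $(2u,u^2-\frac12,-1)$. The correct output scores $u^2-\frac12$, and output $a$ scores $u^2-(a-u)^2$. So the correct output wins strictly if the $i$-th bit of $u$ is $0$, and loses otherwise.

All feature vectors have $\ell_1$ norm at most $2^{2b}$. Lemma 4 with $g=2b$ reproduces these scores with $8p\le s$ features in $\{0,\dots,B\}$. ∎

**Theorem 2 (Tightness).** *Let $24\le s\le d$, $r\ge2$, $1\le B\le\infty$, $m\ge1$ and $0<\eta\le1$. For some problem and distribution,*
$$\mathbb E\sup_{\eta\text{-minimizers }w}\big[L(w,\mathcal D)-L(w,\mathsf S)\big]\ge c\min\Big\{1,\sqrt{\frac{V_0}m}+\sqrt{\frac{\eta V_1}m}+\frac{V_1}m\Big\}.$$

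*Proof.* It suffices to treat each term separately.

For the first term, apply Lemmas 3 and 5(a) to an algorithm that returns an $\eta'$-minimizer $\hat w$, with $\eta'\le\eta$ sufficiently small. The claim follows from $\mathbb EL(\hat w,\mathsf S)\le L^*+\eta'$.

For the other terms, take the $N$ pairs of Lemma 5(b) and give each probability $\pi/N$. Put the remaining mass on an input with a single feasible output. Let $m_i$ be the number of occurrences of pair $i$ in $\mathsf S$.

For the third term, take $\pi=\min\{1,N/(2m)\}$ and $\sigma_i=\mathbf 1[m_i=0]$. The training loss can be made arbitrarily small. Each pair is unseen with probability at least $1/2$, so the expected gap is at least $\pi/2$.

For the second term we may assume $\eta\ge N/m$, since otherwise $\sqrt{\eta N/m}\le N/m$. Take $\pi=\eta/2$ and $\sigma_i=\mathbf 1[m_i<m\pi/N]$. In the limit of large weights the training loss is at most $\pi<\eta$, and the expected gap is
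$$\sum_i\mathbb E\Big(\frac\pi N-\frac{m_i}m\Big)_+=\frac N{2m}\,\mathbb E|m_1-\mathbb Em_1|.$$
The variance of $m_1$ is $v\ge m\eta/(4N)\ge1/4$, and its fourth central moment is at most $v+3v^2\le7v^2$. Hölder's inequality gives $\mathbb E|m_1-\mathbb Em_1|\ge\sqrt{v/7}$. The gap is therefore at least $c\sqrt{\eta N/m}$. ∎

### 4.2 Exact minimizers of the CRF loss

Theorem 2 chooses bad weights among many nearly optimal ones. We now remove that freedom. In the construction below, each training example pushes the weights slightly in its own direction. Together the pushes drive the minimizer to a vertex of a polygon. That vertex identifies the sample, and it fails on every unseen example.

**Theorem 3 (Every minimizer overfits).** *Let $3\le s\le d$, $r\ge2^{13}$ and $m\ge2$. There are a problem with nonnegative integer features and a distribution with deterministic labels such that $L(\cdot,\mathsf S)$ always attains its minimum, and every choice of minimizer $\hat w$ satisfies*
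$$\mathbb EL(\hat w,\mathcal D)-L^*\ge c\min\{1,\ s\ln r/m\}.$$

*Proof.* Let $b=\min\{\lfloor\log_4(r/2)\rfloor,4m\}$, so that $b\ge6$. We first build a block with $b$ examples and three weights $w=(w_0,w')\in\mathbb R\times\mathbb R^2$.

**Step 1: the polygons.** A *count vector* is a vector $\mu\in\mathbb Z_{\ge0}^b$ whose sum $|\mu|$ lies in $[1,b]$. There are at most $4^b$ of them. Call example $i$ *seen* if $\mu_i>0$. Define
$$\tau(\mu)=\frac1{|\mu|}\sum_i\mu_i(b^2+1)^i,\qquad p(\mu)=\big(\tau(\mu),\tau(\mu)^2\big).$$
If $\tau(\mu)=\tau(\nu)$, comparing digits in base $b^2+1$ gives $|\nu|\mu_i=|\mu|\nu_i$ for all $i$. Thus $p(\mu)$ determines which examples are seen.

Let $R$ be the convex hull of the points $p(\mu)$. They lie on a parabola, so each is a vertex of $R$. Fix a rational triangle $R_0$ in the interior of $R$, and an interior point $p_0$ of $R_0$. Put
$$R_i=\operatorname{conv}\big(R_0\cup\{p(\mu):\mu_i>0\}\big).$$
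Then $p(\mu)\in R_i$ if and only if $\mu_i>0$. The cone $K_i=\{t(1,p):t\ge0,\ p\in R_i\}$ has the form
$$K_i=\{w:\langle a,w\rangle\le0\text{ for all }a\in\mathcal N_i\},$$
where $\mathcal N_i$ is a set of at most $4^b+3$ rational vectors.

Let $g_i=(2(b^2+1)^i,-1)$. The average $g(\mu)=\sum_i\mu_ig_i/|\mu|$ equals $(2\tau(\mu),-1)$. Hence $p(\mu)$ is the unique maximizer of $\langle g(\mu),\cdot\rangle$ on $R$.

**Step 2: the examples.** For rational $\epsilon>0$ and $\Lambda\ge1$, let the correct output of example $i$ have probability
$$q_i(w)=\frac1{Z_i(w)+\sum_{a\in\mathcal N_i}e^{\Lambda\langle a,w\rangle}},\qquad Z_i(w)=1+e^{w_0}+2e^{-w_0}+e^{-\epsilon\langle g_i,w'\rangle}.$$
This is a CRF with at most $4^b+8\le r$ outputs and rational features. Rescaling and translating the features makes them nonnegative integers without changing the family of distributions.

Put $\bar q_i(w)=\mathbf 1[w\in K_i]/Z_i(w)$. For a count vector $\mu$, let
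$$G=\frac1{|\mu|}\sum_i\mu_iq_i,\qquad \bar G=\frac1{|\mu|}\sum_i\mu_i\bar q_i.$$
Minimizing the CRF loss on the block means maximizing $G$.

The function $\max\{|w_0|,\max_{a\in\mathcal N_i}\langle a,w\rangle\}$ is positively homogeneous and positive for $w\ne0$. Hence
$$q_i(w),\ \bar q_i(w)\le e^{-c_0\|w\|},\tag{5}$$
where $c_0>0$ does not depend on $\epsilon$ or $\Lambda$. Both $G$ and $\bar G$ are upper semicontinuous, so they attain their maxima.

**Step 3: maximizers of $\bar G$ as $\epsilon\to0$.** Let $\zeta(t)=2+e^t+2e^{-t}$. Its unique minimizer is $t_0=\frac12\ln2$, and $\kappa=1/\zeta(t_0)>1/5$.

At $t_0(1,p(\mu))$, the value of $\bar G$ tends to $\kappa$. By (5), the maximizers therefore stay in a bounded set. Uniformly on bounded sets,
$$\frac1{Z_i(w)}=\frac1{\zeta(w_0)}+\epsilon\,\frac{\langle g_i,w'\rangle}{\zeta(w_0)^2}+O(\epsilon^2).\tag{6}$$
So $\max\bar G\to\kappa$. A point of that bounded set lying outside the cone of a seen example has $\bar G\le(1-1/b)\kappa+O(\epsilon)$. Thus, for small $\epsilon$, every maximizer $w$ lies in all seen cones, and $w_0\to t_0$.

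Comparing $w$ with $w_0(1,p(\mu))$ in (6) gives $\langle g(\mu),p(\mu)-w'/w_0\rangle\le O(\epsilon)$. Since $w'/w_0\in R$, the maximizers converge to $t_0(1,p(\mu))$. This point lies outside the closed cone of every unseen example.

There are finitely many count vectors, so we can fix $\epsilon$ such that the following hold for all of them:

- every maximizer of $\bar G$ lies in all seen cones and in no unseen cone;
- $\max\bar G<\kappa+0.01$;
- $\bar q_i(t_0(1,p_0))>\kappa-0.01$ for all $i$.

**Step 4: maximizers of $G$ as $\Lambda\to\infty$.** On the interior of $K_i$, we have $q_i\to\bar q_i$. A maximizer of $\bar G$ is a limit of points interior to all seen cones, obtained by moving towards $(1,p_0)$. Also, $\bar G$ is continuous on the intersection of those cones. Hence $\liminf\max G\ge\max\bar G$, and by (5) the maximizers of $G$ stay bounded.

If $w_\Lambda\to w$, then $\limsup q_i(w_\Lambda)\le\bar q_i(w)$ for every $i$. It follows that $\max G\to\max\bar G$, and that every limit point of maximizers of $G$ maximizes $\bar G$. For a large enough $\Lambda$, we therefore have:

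1. $q_i<\kappa+0.01$ everywhere, by taking $\mu$ to be a unit vector;
2. $q_i(t_0(1,p_0))>\kappa-0.01$ for all $i$;
3. $q_i<0.01$ at every maximizer of $G$, for every count vector with $\mu_i=0$.

**Step 5: the distribution.** Take $k=\min\{\lfloor s/3\rfloor,\lfloor4m/b\rfloor\}$ copies of the block on disjoint coordinates, and set all other features to zero. The number $N=kb$ of examples satisfies $c\min\{m,s\ln r\}\le N\le4m$. Give each example probability $1/(4m)$, and put the remaining mass on an input with one feasible output. Since $3k\le s$, the minimization separates over the blocks, and the minimum is attained.

Let $E_i$ be the event that example $i$ is unseen and its block receives between $1$ and $b$ samples. Then
$$\Pr(E_i)\ge1-\tfrac14-\tfrac14-e^{-b/4}\ge\tfrac14.$$
Compare $\hat w$ with the vector equal to $t_0(1,p_0)$ on every block. By properties 1–3, the loss of $\hat w$ on example $i$ is larger by at least $\kappa\mathbf 1[E_i]-0.02$. The expected excess loss is therefore at least $0.03N/(4m)$. ∎

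**Remark 2.** Theorem 3 also holds with any fixed $\ell_1$ penalty. Multiplying the features by a large integer divides the effective penalty by that integer. By (5), the penalized minimizers of each observed block then approach the set of unpenalized ones.

**Remark 3.** The term $s\ln r/m$ belongs to CRF loss minimization and can be avoided by other estimators. Draw one noise vector per example, and consider the closed polyhedra on which each $y_i$ attains the largest perturbed score. Form candidates from these polyhedra as in Lemma 2, and return one that lies in the most polyhedra. For fixed weights, ties have probability zero. The same Hoeffding bound then gives excess loss $O\big(\sqrt{(s\ln(edm)+\ln(1/\delta))/m}\big)$ for every $r$. This is the compression method of Daniely and Shalev-Shwartz (2014), applied to perturbed examples.

## 5 Prediction with approximate inference

Lemma 2(b) rests on convexity, which comes from exact maximization. We now show that the improvement disappears under local search.

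Let the outputs be strings. A *run* starts from a uniformly random feasible output. While some feasible output at Hamming distance one has a strictly larger score, the run moves to the best such output, with ties broken by a fixed order. This is the greedy proposal of Honorio and Jaakkola (2016). It also results from iterating the improvement step in Algorithm 1 of Ghoshal and Honorio (2018) from a uniform start.

The *local search decoder* performs $n$ independent runs and returns the endpoint with the largest perturbed score. Let $L_n(w,\mathcal D)$ be its expected zero-one loss.

**Theorem 4 (Minimax rate under local search).** *Let $2\le s\le d$, $2\le r\le(B+1)^s$ and $1\le n\le r^{1/4}$. In the worst case over problems, the minimax expected excess loss over $\inf_wL_n(w,\mathcal D)$ is*
$$\Theta\Big(\min\Big\{1,\sqrt{s\ln(edr/s)/m}\Big\}\Big).$$
*The lower bound holds for algorithms that may return any predictor.*

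*Proof.* **Upper bound.** Treat the starting points and the noise as part of the example. A prediction is then determined by the signs of at most $r^2$ affine functions of $w$. By (F1), Lemmas 1 and 2(a) hold with $s\ln(2r^2)$ in place of $V_1$. Symmetrization, (F2) and Jensen's inequality give uniform convergence at the stated rate. Minimizing the training loss therefore attains it.

**Lower bound.** In the problem of Lemma 5(a), the two outputs are neighbors, so every run finds the better one. Lemma 3 then gives $c\min\{1,\sqrt{V_0/m}\}$. It remains to verify the hypothesis of Lemma 3 with $N\ge cs\ln r$. We may assume that $r\ge2^{84}$ and that $B$ is finite.

*Outputs.* Let $\tau=\lfloor(\log_2r-3)/6\rfloor$ and $\ell=2\tau$. The inputs are the pairs $(j,i)\in[\lfloor s/2\rfloor]\times[\tau]$. Outputs have length $\ell+1$ over eight symbols: the digits $0,1$, four blanks, and two marks $\#_0,\#_1$. There are at most $8^{\ell+1}\le r$ such strings.

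Call a binary word *admissible* if it has no $1$ among its first $\tau$ positions. The feasible outputs for $(j,i)$ are arranged in levels:

- Level $h$, for $0\le h\le\ell$: an admissible word of length $h$, followed by arbitrary blanks.
- Level $\ell+1$: an admissible word $a_1\cdots a_\ell$, followed by the mark $\#_{a_{\tau+i}}$.
- Level $\ell+h$, for $2\le h\le\ell+1$: an admissible word of length $\ell+1-h$, followed by $h$ copies of one mark.

Counting blanks and marks shows that neighbors differ in level by at most one. Every output below the top level has a neighbor one level higher. Such a move replaces the first blank or, once no blanks remain, copies the mark over the last digit. The top level consists of the two non-adjacent strings $y^0=\#_0^{\ell+1}$ and $y^1=\#_1^{\ell+1}$.

*Scores.* Fix integers $0\le u_j<2^\tau$. An output of level $h\in[\ell]$ with digits $a_1\cdots a_h$ receives the score
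$$2^{\tau+1}h+a_h\Big(u_j+\frac12-\sum_{k\le h}a_k2^{\ell-k}\Big).\tag{7}$$
Every other output receives $2^{\tau+1}$ times its level.

Each score has the form $a(u_j+\frac12)+\theta$, where $a\in\{0,1\}$ and the integer $\theta$ do not depend on $u_j$. Moreover,
$$0\le\theta\le2^{\tau+1}(2\ell+1)<2^{3\tau}\le(B+1)^{s/2}.$$
Use $\lfloor s/2\rfloor$ coordinates with weights $u_j+\frac12$. Use $\lceil s/2\rceil$ more, weighted by the powers of $B+1$, to hold the digits of $\theta$. This realizes the scores with features in $\{0,\dots,B\}$.

*Runs.* The bracket in (7) has absolute value less than $2^\tau$, so higher levels have higher scores. Every run therefore climbs one level per step and ends at $y^0$ or $y^1$.

Write $u_j$ with $\ell$ binary digits, and suppose that $a_1,\dots,a_{h-1}$ are its leading digits. For $a_h=1$, the bracket in (7) is positive if the next digit of $u_j$ is $1$, and negative otherwise. Hence a run that starts at level at most $\tau$ spells out $u_j$. It ends at $y^\sigma$, where $\sigma$ is digit $\tau+i$ of $u_j$.

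Level $0$ has $4^{2\tau+1}$ outputs. The levels above $\tau$ together have at most
$$\sum_{k=1}^\tau2^k4^{\tau+1-k}+(\ell+1)2^{\tau+1}\le2\cdot4^{\tau+1}$$
outputs. So the probability that some run starts above level $\tau$ is at most $2n4^{-\tau}\le16r^{-1/12}\le1/8$.

The last $\tau$ digits of each $u_j$ can be chosen freely. Lemma 3 therefore applies with $N=\lfloor s/2\rfloor\tau$. ∎

## 6 Related Work

Bound (1) is Theorem 1 of Ghoshal and Honorio (2018). Margin bounds for structured prediction can depend weakly on the number of outputs, but they involve the norm of the weights (Cortes et al., 2016; Mustafa et al., 2021). Bello et al. (2019) prove minimax lower bounds for factor graphs under the Hamming loss. Fatemi et al. (2026) give tight bounds for noiseless inverse optimization.

The closest work is that of Daniely and Shalev-Shwartz (2014) on unperturbed linear decoders. They give a compression scheme whose size does not depend on $r$. They also show that some empirical minimizer needs $\Omega(d\ln r/\varepsilon)$ samples in the realizable case. Our candidates and the convex-position construction in Lemma 5(b) follow their ideas, and for unrestricted features the third term of Theorem 2 is essentially their bound.

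For arbitrary empirical minimizers in the agnostic case, the standard bound is $O(d\ln r/\varepsilon^2)$, through the graph dimension (Daniely et al., 2015). Theorem 1 improves it to $O(d/\varepsilon^2+d\ln r/\varepsilon)$, which to our knowledge is new even without noise. Cohen et al. (2025) and Pabbaraju (2026) determine the agnostic sample complexity of general multiclass classes up to logarithmic factors. Their bounds also have two terms, but they concern specially designed improper learners.

Stochastic convex optimization shows a similar pattern. Shalev-Shwartz et al. (2009) used a small added term to make a unique empirical minimizer overfit, an idea that Theorem 3 also uses. Carmon et al. (2024) proved that $\widetilde O(1/\varepsilon^2+d/\varepsilon)$ samples suffice for every empirical minimizer. Their result needs a convex Lipschitz loss on a bounded domain, whereas the CRF loss is non-convex and our weights are unbounded.

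Several of our tools have earlier sources. The feature-sum argument in Lemma 1 goes back to Chow (1961), and Elizalde and Woods (2007) count inference functions through related Minkowski sums. Lemma 2 uses the subsampling method of Dudley (1978), and part (b) is in the spirit of Kalai's (1984) count of intersecting families of convex sets. The shifted symmetrization follows Liang et al. (2015) and Zhivotovskiy and Hanneke (2018). Lemma 4 uses high-girth parity-check matrices as in Gallager (1963). Obtaining logarithmically many bits per binary coordinate is familiar from coin weighing (Lindström, 1965) and threshold networks (Maass, 1994). Theorem 4 uses bit extraction (Bartlett et al., 1998). Kulesza and Pereira (2007) showed earlier that approximate inference can change what a structured model expresses.

## 7 Concluding remarks

Under exact inference, the number of outputs is a second-order cost of CRF loss minimization, and that cost is real. Under local search it is a first-order cost for every learner.

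Two questions remain. The features in Theorem 3 are large integers, so for binary features we have shown the term $V_1/m$ to be necessary only for $\eta$-minimizers with arbitrarily small $\eta>0$. We do not know whether exact minimizers pay it too. Our results are also purely statistical, and it would be useful to know which efficient approximate decoders retain the rate of Theorem 1.
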